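# Estimating Kernel Kullback-Leibler Divergence at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel Kullback-Leibler (KKL) divergence is the quantum relative entropy between the covariance operators of two distributions. Its plug-in estimate is typically infinite, and the known guarantees for a regularized plug-in give an error of order $n^{-1/4}$ up to logarithms. We construct a polynomial-time estimator of the unregularized divergence and prove that it is minimax optimal. Suppose that one covariance operator is at most $\kappa$ times the other and that each distribution supplies $n$ samples. With $D$-dimensional features, the minimax root mean squared error has order $\kappa D/(n\log D)+\sqrt{\kappa/n}$. With eigenvalues decaying as $j^{-\alpha}$, it has order $\kappa(n\log n)^{-(\alpha-1)/\alpha}+\sqrt{\kappa/n}$. Both statements hold when the first term is at most one. The features are only assumed to have unit norm, and the two operators need not commute.

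## I. Introduction

Many tasks in machine learning require comparing two distributions that are known only through samples. Bach [1] proposed to embed each distribution as a covariance operator on a Reproducing Kernel Hilbert Space (RKHS) and to take the quantum relative entropy of the two operators. The resulting KKL divergence is a lower bound on the ordinary KL divergence, and it equals the KL divergence when the features are orthonormal. It has been used in variational inference [1] and as an objective for transporting particles to a target [2]. How many samples are needed to estimate it has, to our knowledge, remained open.

The closest work is that of Chazal, Korba and Bach [2]. Their approach has two steps:

- Mix a small amount of the first distribution into the second, so that the divergence is always finite.
- Evaluate this skewed divergence at the empirical distributions.

For the KKL divergence itself, their bounds give an error of order $n^{-1/4}\sqrt{\log n}$ under a spectral condition recalled below. Finite-sample bounds are also known for the entropy of one covariance operator [1], [3], and for the kernel Jensen-Shannon divergence, which is a combination of entropies [4]. These do not cover the cross term of the KKL divergence, which depends on the eigenvectors of both operators.

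In this work we determine the minimax rate, both in finite dimension and under polynomial eigenvalue decay. We estimate the logarithm of a covariance operator by a signed combination of ordered products of random contractions, and we call the method the Ordered Product Logarithm Estimator (OPLE). Under the assumptions of [2], its error is of order $n^{-1/2}$. In dimension $D$, it matches the rate that Han, Jiao and Weissman [5] and Bu, Zou, Liang and Veeravalli [6] obtained for an alphabet of $D$ letters. Thus noncommutativity costs only a constant factor.

Several ingredients come from earlier work. The logarithmic gain in sample size, and its derivation by polynomial approximation, come from discrete entropy estimation [7]–[9]. Our lower bounds use the moment matching method of [9], which [5], [6] applied to the KL divergence. Kong and Valiant [10] used products with increasing indices to estimate spectral moments without bias. The second moment operator in our variance proof is standard in the analysis of least mean squares [11]. The new parts are the operator-valued estimator and its variance bound (Proposition 2).

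## II. Problem Formulation and Approach

Let $k$ be a measurable positive definite kernel with $k(x,x)=1$, a separable real RKHS, and feature map $\varphi$. We observe independent samples $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_m\sim\mathbb Q$. The vectors $x_i=\varphi(X_i)$ and $y_j=\varphi(Y_j)$ have unit norm, so the covariance operators
$$A=\mathbb E[x_1x_1^*],\qquad B=\mathbb E[y_1y_1^*]$$
have unit trace. The target is
$$\mathsf{KKL}(\mathbb P\,\|\,\mathbb Q)=\operatorname{tr}\big[A(\log A-\log B)\big].$$
We assume that
$$A\preceq\kappa B\quad\text{for some }\kappa\ge2. \tag{1}$$
This holds whenever $d\mathbb P/d\mathbb Q\le\kappa$. Without a restriction of this kind, the minimax risk is infinite even on two letters [5]. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless we say otherwise.

### A. Spectral Representation

Let $(a_i,u_i)$ and $(b_j,v_j)$ be the eigenpairs of $A$ and $B$ with positive eigenvalues, in decreasing order. By (1), $a_i\langle u_i,f\rangle^2\le\kappa\langle f,Bf\rangle$ for every $f$. Hence $u_i$ lies in the closed span of the $v_j$. Taking $f=\sum_{j\le J}\langle u_i,v_j\rangle v_j/b_j$ and letting $J$ grow gives
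$$a_i\sum_j\frac{\langle u_i,v_j\rangle^2}{b_j}\le\kappa. \tag{2}$$
As in [12], the numbers $\pi_{ij}=a_i\langle u_i,v_j\rangle^2$ form a probability distribution, and
$$\mathsf{KKL}(\mathbb P\,\|\,\mathbb Q)=\sum_{i,j}\pi_{ij}\log(a_i/b_j).$$
In infinite dimension we take this as the definition. By (2), $\sum\pi_{ij}a_i/b_j\le\kappa$, and clearly $\sum\pi_{ij}b_j/a_i\le1$. So the event $|\log(a_i/b_j)|>t$ has $\pi$-probability at most $(\kappa+1)e^{-t}$, and
$$\sum_{i,j}\pi_{ij}\log^2(a_i/b_j)\lesssim\log^2\kappa. \tag{3}$$

### B. The Skewed Plug-in Estimator

The estimator of [2] is $\mathsf{KKL}(\hat{\mathbb P}\,\|\,(1-\delta)\hat{\mathbb Q}+\delta\hat{\mathbb P})$, where hats denote empirical distributions. Its analysis assumes $d\mathbb P/d\mathbb Q\le\kappa$ and
$$c_{\mathbb P}=\int_0^\infty\sup_x\big\langle\varphi(x),(A+\beta I)^{-1}\varphi(x)\big\rangle^2\,d\beta<\infty. \tag{4}$$

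*1) Limitations of the skewed plug-in:* For $m=n$, the leading terms of the two error bounds in [2] have orders $\delta\kappa\,|\operatorname{tr}A\log B|$ and $\kappa(\sqrt{c_{\mathbb P}}+\log n)/(\delta\sqrt n)$. Balancing them gives $n^{-1/4}\sqrt{\log n}$. Condition (4) also forces fast spectral decay. For $\beta\le a_i$ the integrand is at least $(\operatorname{tr}A(A+\beta I)^{-1})^2\ge i^2/4$, so
$$a_i\le4c_{\mathbb P}\,i^{-2}. \tag{5}$$
The optimal discrete estimators [5], [6] offer no direct remedy. They treat each letter according to its count, whereas here the eigenvectors are unknown and there are no counts.

### C. OPLE: Ordered Product Logarithm Estimation

We first estimate $\log B$ from $y_1,\dots,y_N$. Fix an integer $L\ge1$ with $N\ge L+1$. Put
$$h=\lfloor N/(L+1)\rfloor\ge N/(4L),\qquad \tau=4/(NL).$$
With $T_L$ the Chebyshev polynomial, define
$$g(z)=\frac{1-T_L(2z-1)}{2L^2(1-z)}=\sum_{l=0}^{L-1}g_lz^l .$$
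At $z=\cos^2\vartheta$ this equals $\sin^2(L\vartheta)/(L\sin\vartheta)^2$. Therefore $g(1)=1$, and $0\le g(z)\le\min\{1,1/(L^2(1-z))\}$ on $[0,1]$.

The coefficients of $T_L(2z-1)$ alternate in sign, so their absolute values sum to $T_L(3)\le6^L$. Division by $1-z$ takes partial sums of coefficients, which gives $\sum_l|g_l|\le(1+6^L)/(2L)\le6^L$.

Define a polynomial $F$ and weights $w_t$ by
$$F(s)=z\,g(z)\,\frac1h\sum_{t=0}^{h-1}(1-s)^t=\sum_{t=h}^{(L+1)h-1}w_t(1-s)^t,\qquad z=(1-s)^h .$$
Thus $w_t=g_{\lfloor t/h\rfloor-1}/h$. The average in the first expression equals $(1-z)/(hs)$. Hence, for $s\in(0,1]$,
$$F(0)=1,\qquad 0\le F(s)\le\min\{1,\tau/s\},\qquad \sum_t|w_t|\le6^L,\qquad\sum_tw_t^2\le\frac{36^L}{h}. \tag{6}$$

For $\eta\in[0,1]$, let
$$W_t(\eta)=(I-\eta y_ty_t^*)\cdots(I-\eta y_1y_1^*),\qquad
\Lambda^\circ=\int_0^1\Big(F(\eta)I-\sum_tw_tW_t(\eta)\Big)\frac{d\eta}{\eta}. \tag{7}$$
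The bracket vanishes at $\eta=0$, so the integrand is a polynomial in $\eta$. Our estimate $\Lambda$ of $\log B$ is the average of $\Lambda^\circ$ over the $N$ cyclic shifts of $(y_1,\dots,y_N)$.

**Proposition 1.** *We have $\mathbb E\Lambda=\ell(B)$ for a polynomial $\ell$ that satisfies, for $0<\lambda\le1$,*
$$0\le\ell'(\lambda)\le1/\lambda,\qquad 0\le\ell(\lambda)-\log\lambda\le2\log(1+\tau/\lambda).$$

*Proof.* Independence gives $\mathbb EW_t(\eta)=(I-\eta B)^t$. So $\mathbb E\Lambda=\ell(B)$ with $\ell(\lambda)=\int_0^1(F(\eta)-F(\eta\lambda))\,d\eta/\eta$. Then $\ell(1)=0$ and $\ell'(\lambda)=(1-F(\lambda))/\lambda$, which gives the first claim. It follows that $\ell(\lambda)-\log\lambda=\int_\lambda^1F(s)\,ds/s$. The second claim follows from $0\le F(s)\le2\tau/(s+\tau)$. ∎

We take $n$ even, discarding one sample if necessary.

---

**Algorithm 1: OPLE**

**Input:** $X_1,\dots,X_n$, $Y_1,\dots,Y_m$, and an integer $L\ge1$ with $L+1\le\min\{n/2,m\}$.

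1. Form $\Lambda_{\mathbb P}$ from $x_1,\dots,x_{n/2}$ by (7) and cyclic averaging.
2. Form $\Lambda_{\mathbb Q}$ from $y_1,\dots,y_m$ in the same way.

**Output:** $\displaystyle\widehat{\mathsf{KKL}}=\frac2n\sum_{i>n/2}\langle x_i,(\Lambda_{\mathbb P}-\Lambda_{\mathbb Q})x_i\rangle$.

---

The algorithm does not use $\kappa$. Its weights may be exponentially large in $L$, but the next proposition shows that this does not affect the linear part of the variance. Define the effective dimension $d_B(N)=\sum_j\min\{1,Nb_j\}$, and define $d_A$ likewise.

**Proposition 2.** *Let $x$ be a random unit vector, independent of $y_1,\dots,y_N$, with covariance $A\preceq\kappa B$. Here any $\kappa\ge1$ is allowed. Put $\theta=\min\{1,\kappa d_B(N)/N\}^{1/2}$. For an absolute constant $C$,*

- $\operatorname{Var}(\operatorname{tr}A\Lambda)\le(1+C\,40^L\theta)\,\kappa/N$,
- $\mathbb E\langle x,(\Lambda-\ell(B))x\rangle^2\le C\,40^L\theta$.

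*Proof.* We use the Hoeffding decomposition [13]. It writes a square integrable function $f$ of independent variables as an orthogonal sum $\sum_Sf_S$ over subsets of the variables. If $\mathbb E_j$ integrates out variable $j$, then $1-\mathbb E_j$ is the orthogonal projection onto the components with $j\in S$. So $f_{\ge2}=\sum_{|S|\ge2}f_S$ satisfies
$$\mathbb Ef_{\ge2}^2\le\sum_{j<l}\mathbb E\big[(1-\mathbb E_j)(1-\mathbb E_l)f\big]^2. \tag{8}$$

*Step 1: the linear part.* For $j\le t$,
$$\mathbb E[W_t\mid y_j=y]-\mathbb EW_t=-\eta(I-\eta B)^{t-j}(yy^*-B)(I-\eta B)^{j-1}.$$
The sum over $j$ is the derivative of $B\mapsto(I-\eta B)^t$ in the direction $yy^*-B$. Under cyclic shifts, every sample visits every position once. The linear part of $\operatorname{tr}A\Lambda$ is therefore $N^{-1}\sum_j\operatorname{tr}G(y_jy_j^*-B)$, where $G$ is the gradient of $B\mapsto\operatorname{tr}A\ell(B)$. The operator $G$ is self-adjoint and vanishes on the kernel of $B$. In the basis $(v_j)$ its entries are
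$$G_{jl}=A_{jl}\,\frac{\ell(b_j)-\ell(b_l)}{b_j-b_l},$$
with the quotient read as $\ell'(b_j)$ when $b_j=b_l$.

By Proposition 1, this quotient lies between $0$ and the corresponding quotient for $\log$. The latter is at most $(b_jb_l)^{-1/2}$, since the logarithmic mean is at least the geometric mean. By (2),
$$\mathbb E\langle y_1,Gy_1\rangle^2\le\sum_{j,l}b_jG_{jl}^2\le\sum_l\frac{\|Av_l\|^2}{b_l}=\sum_ia_i^2\sum_l\frac{\langle u_i,v_l\rangle^2}{b_l}\le\kappa .$$
So the linear part has variance at most $\kappa/N$.

*Step 2: two positive maps.* Fix $\eta\in(0,1]$, let $y$ be distributed as $y_1$, and define
$$\mathcal TM=\mathbb E[(I-\eta yy^*)M(I-\eta yy^*)],\qquad\mathcal SM=\mathbb E[\langle y,My\rangle\,yy^*].$$
Both maps preserve the order $\preceq$ and are symmetric for the trace pairing. If $V$ is a product of $p$ independent factors $I-\eta y_jy_j^*$, then $\mathbb E[VMV^*]=\mathbb E[V^*MV]=\mathcal T^pM$.

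We have $\mathcal SI=B$ and $I-\mathcal TI=\eta(2-\eta)B\succeq\eta B$. Thus $\mathcal T^pI$ decreases in $p$. Telescoping gives, for every $p_0\ge0$,
$$\sum_{p\ge p_0}\mathcal T^pB\preceq\frac{\mathcal T^{p_0}I}{\eta}\preceq\frac I\eta,
\qquad\text{and hence}\qquad
\sum_{p\ge0}\mathcal S\mathcal T^pA\preceq\frac{\kappa B}{\eta}. \tag{9}$$

From now on, $p_0=\lceil(h-2)/3\rceil$, so that $h/3\le p_0+1\le N$. Put $\mu=\operatorname{tr}(B\,\mathcal T^{p_0}I)$ and $d=d_B(N)$. Jensen's inequality gives
$$\langle v_j,(\mathcal T^pI)v_j\rangle=\mathbb E\|W_pv_j\|^2\ge(1-\eta b_j)^{2p}.$$
The numbers $\operatorname{tr}\mathcal T^pB=\operatorname{tr}(B\,\mathcal T^pI)$ decrease in $p$, and $I-\mathcal T^pI$ vanishes on the kernel of $B$. Therefore
$$\eta(p_0+1)\mu\le\eta\sum_{p\le p_0}\operatorname{tr}\mathcal T^pB\le\operatorname{tr}(I-\mathcal T^{p_0+1}I)\le\sum_j\min\{1,2Nb_j\}\le2d .$$
We conclude that
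$$\eta\mu\le6d/h. \tag{10}$$

*Step 3: the higher order part.* Let $f_t=\operatorname{tr}AW_t(\eta)$. For $j<l\le t$, write
$$W_t=V_3(I-\eta y_ly_l^*)V_2(I-\eta y_jy_j^*)V_1 ,$$
where $V_1,V_2,V_3$ have $p,q,r$ factors and $p+q+r=t-2$. Expand the two displayed factors. The projection in (8) annihilates every term of $f_t$ except
$$\eta^2\langle y_l,V_2y_j\rangle\langle y_j,V_1AV_3y_l\rangle .$$
By Cauchy-Schwarz, the square of this term is at most
$$\eta^4\langle y_l,V_2y_j\rangle^2\,\langle y_j,V_1AV_1^*y_j\rangle\,\langle y_l,V_3^*AV_3y_l\rangle .$$
Integrate first over $V_1,V_2,V_3$ and then over $y_j,y_l$. The result is $\eta^4\Gamma(p,q,r)$, where
$$\Gamma(p,q,r)=\operatorname{tr}\big[(\mathcal S\mathcal T^rA)\,(\mathcal T^q\mathcal S\mathcal T^pA)\big]=\Gamma(r,q,p)\ge0 .$$
Hence (8) gives
$$\sum_{t=h}^N\mathbb E(f_t)_{\ge2}^2\le\eta^4\sum_{p+q+r\ge h-2}\Gamma(p,q,r).$$

We bound this sum in two ways. By (9), $\sum_{p,q}\mathcal T^q\mathcal S\mathcal T^pA\preceq\kappa I/\eta^2$. Also $\operatorname{tr}\mathcal S\mathcal T^rA=\operatorname{tr}(A\,\mathcal T^rB)$. Another use of (9) shows that the sum of $\Gamma$ over all triples is at most $\kappa/\eta^3$.

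For the second bound, note that $p+q+r\ge h-2$ forces one index to be at least $p_0$. By the same calculation, the triples with $r\ge p_0$ contribute at most
$$\kappa\eta^{-3}\operatorname{tr}(A\,\mathcal T^{p_0}I)\le\kappa^2\mu/\eta^3 .$$
By symmetry, so do those with $p\ge p_0$. Those with $q\ge p_0$ contribute at most
$$(\kappa/\eta)^2\sum_{q\ge p_0}\operatorname{tr}(B\,\mathcal T^qB)\le\kappa^2\mu/\eta^3 .$$
Now use (10), the bound $h\ge N/(4L)$, and $\min\{\eta,c\}\le\sqrt{\eta\min\{1,c\}}$. We obtain
$$\sum_{t=h}^N\mathbb E(f_t)_{\ge2}^2\le\kappa\min\{\eta,18\kappa d/h\}\le9\kappa\theta\sqrt{L\eta}.$$
Minkowski's inequality, Cauchy-Schwarz in $t$, and (6) give
$$\mathbb E(\operatorname{tr}A\Lambda^\circ)_{\ge2}^2\le\frac{36^L}{h}\,9\kappa\theta\sqrt L\,\Big(\int_0^1\eta^{-3/4}d\eta\Big)^2\lesssim40^L\,\frac{\kappa\theta}{N}.$$
Averaging over shifts cannot increase this norm. Together with Step 1, this proves the first claim.

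*Step 4: the quadratic form.* Fix $h\le t\le N$. Write $W_t=V_2(I-\eta y_jy_j^*)V_1$, where $V_1,V_2$ have $p,r$ factors. Deleting factor $j$ changes $\langle x,W_tx\rangle$ by at most $\eta\|V_2y_j\|\,|\langle y_j,V_1x\rangle|$. The Efron-Stein inequality [13] gives
$$\mathbb E\operatorname{Var}\big(\langle x,W_tx\rangle\mid x\big)\le\eta^2\sum_{p+r=t-1}\operatorname{tr}\big[(\mathcal T^rI)(\mathcal S\mathcal T^pA)\big].$$
Since $\mathcal T^rI\preceq I$, the right side is at most $\eta^2\sum_p\operatorname{tr}(A\,\mathcal T^pB)\le\eta$. In the same way, the terms with $p\ge p_0$ contribute at most $\kappa\eta\mu$. All other terms have $r\ge p_0$, so $\mathcal T^rI\preceq\mathcal T^{p_0}I$, and by (9) they also contribute at most $\kappa\eta\mu$.

The right side is therefore at most $\min\{\eta,12\kappa d/h\}\le9\theta\sqrt{L\eta}$. Minkowski's inequality over $t$, $\eta$ and the shifts, with $\sum_t|w_t|\le6^L$, proves the second claim. ∎

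### D. Analyzing the Risk of OPLE

Define
$$\psi(t)=\log(1+t)+\tfrac12\log^2(1+t),\qquad\mathcal E(s)=\sum_ia_i\,\psi(s/a_i).$$
The function $\psi$ is increasing and concave, and $0\le\psi(t)\le t$. Consequently $\mathcal E(Cs)\le C\mathcal E(s)$ for $C\ge1$, and $a\psi(s/a)$ increases in $a$.

**Proposition 3.** *Under (1),*
$$\mathbb E\big(\widehat{\mathsf{KKL}}-\mathsf{KKL}\big)^2\lesssim\mathcal E\Big(\frac1{nL}\Big)^2+\mathcal E\Big(\frac{\kappa}{mL}\Big)^2+\frac{\log^2\kappa}{n}+\frac\kappa m+\Delta,$$
*where*
$$\Delta=1600^L\Big(\frac{d_A(n)}{n^2}+\frac{\kappa\,d_B(m)}{mn}+\frac{\kappa^2d_B(m)}{m^2}\Big).$$
*When $L=1$, the term $\Delta$ can be omitted.*

*Proof.* We attach subscripts $\mathbb P,\mathbb Q$ to the quantities $\ell,\tau,\theta$ of the two constructions. Proposition 2 applies to $\Lambda_{\mathbb Q}$ as stated, and to $\Lambda_{\mathbb P}$ with $B=A$ and $\kappa=1$. Let $H=\ell_{\mathbb P}(A)-\ell_{\mathbb Q}(B)$, and let $\varepsilon_{\mathbb P}=\ell_{\mathbb P}-\log$ and $\varepsilon_{\mathbb Q}=\ell_{\mathbb Q}-\log$.

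The bias is $\sum\pi_{ij}(\varepsilon_{\mathbb P}(a_i)-\varepsilon_{\mathbb Q}(b_j))$. Jensen's inequality and (2) give
$$\sum_j\langle u_i,v_j\rangle^2\log(1+\tau_{\mathbb Q}/b_j)\le\log(1+\kappa\tau_{\mathbb Q}/a_i).$$
By Proposition 1, the absolute bias is at most $2\mathcal E(\tau_{\mathbb P})+2\mathcal E(\kappa\tau_{\mathbb Q})$.

For the variance, condition on $\Lambda_{\mathbb P}$ and $\Lambda_{\mathbb Q}$, which are independent. With $x=x_n$, the variance is at most
$$\operatorname{Var}(\operatorname{tr}A\Lambda_{\mathbb P})+\operatorname{Var}(\operatorname{tr}A\Lambda_{\mathbb Q})+\frac2n\,\mathbb E\langle x,(\Lambda_{\mathbb P}-\Lambda_{\mathbb Q})x\rangle^2 .$$
By Proposition 2, this is at most a constant times
$$\frac{1+\mathbb E\langle x,Hx\rangle^2}{n}+\frac\kappa m+40^L\Big(\frac{\theta_{\mathbb P}+\theta_{\mathbb Q}}{n}+\frac{\kappa\theta_{\mathbb Q}}{m}\Big). \tag{11}$$

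The derivative bound in Proposition 1 gives $|\ell_{\mathbb Q}(a)-\ell_{\mathbb Q}(b)|\le|\log(a/b)|$. Also $\ell_{\mathbb P}-\ell_{\mathbb Q}=\varepsilon_{\mathbb P}-\varepsilon_{\mathbb Q}$. Using (3), we get
$$\mathbb E\langle x,Hx\rangle^2\le\sum_ia_i\|Hu_i\|^2=\sum_{i,j}\pi_{ij}\big(\ell_{\mathbb P}(a_i)-\ell_{\mathbb Q}(b_j)\big)^2\lesssim\log^2\kappa+\mathcal E(\tau_{\mathbb P})+\mathcal E(\tau_{\mathbb Q}).$$
Since $\mathcal E/n\le\mathcal E^2+n^{-2}$, the first term of (11) is within the claimed bound. For the last term, use $40^L\theta\le1+1600^L\theta^2$ in general, and $\theta\le1$ when $L=1$. ∎

We now specialize to two classes of pairs $(\mathbb P,\mathbb Q)$.

**Definition 1.** The class $\mathcal F(D,\kappa)$ consists of the pairs that satisfy (1) and $\operatorname{rank}B\le D$. For fixed $\alpha>1$ and $C_0\ge1$, the class $\mathcal G(\alpha,\kappa)$ consists of the pairs that satisfy (1) and $b_j\le C_0j^{-\alpha}$ for all $j$. The *minimax risk* of a class is the infimum, over all estimators, of the largest mean squared error on the class.

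**Proposition 4.** *The mean squared error of OPLE satisfies the following bounds.*

*(a) Let $D\ge2$, $n\ge\max\{4,D/\log D\}$, $m\ge\kappa D/\log D$ and $L=\lceil(\log D)/15\rceil$. On $\mathcal F(D,\kappa)$ it is at most a constant times*
$$\Big(\frac{D}{n\log D}\Big)^2+\Big(\frac{\kappa D}{m\log D}\Big)^2+\frac{\log^2\kappa}{n}+\frac\kappa m. \tag{12}$$

*(b) Let $m=n\ge n_0(\alpha)$ and $L=\lceil(\log n)/(15\alpha)\rceil$. On $\mathcal G(\alpha,\kappa)$ it is at most a constant, depending on $\alpha$ and $C_0$, times*
$$\kappa^2(n\log n)^{-2(\alpha-1)/\alpha}+\frac\kappa n. \tag{13}$$

*(c) Let $n\ge4$, $m\ge2$ and $L=1$. Under (1) and (4) it is at most a constant times*
$$\frac{c_{\mathbb P}+\log^2\kappa}{n}+\frac{\kappa(1+c_{\mathbb P})}{m}.$$

*Proof.* (a) The sample sizes satisfy the requirement of Algorithm 1. We have $\mathcal E(s)\le Ds$, both effective dimensions are at most $D$, and $1600^L\lesssim\sqrt D$. So $\Delta\lesssim D^{3/2}(1/n+\kappa/m)^2$. Since $D^{3/2}\lesssim(D/\log D)^2$, Proposition 3 gives (12).

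(b) If $a_i\le\rho\,i^{-\alpha}$ for all $i$, then monotonicity and a change of variable give
$$\mathcal E(s)\le\int_0^\infty\rho t^{-\alpha}\psi(st^\alpha/\rho)\,dt=C_\alpha\,\rho^{1/\alpha}s^{1-1/\alpha}, \tag{14}$$
with $C_\alpha<\infty$. The min-max principle gives $a_i\le\kappa b_i$, so we can take $\rho=\kappa C_0$. Both $\mathcal E$ terms in Proposition 3 are then within (13).

Moreover, $d_B(n)\lesssim n^{1/\alpha}$, $d_A(n)\le\kappa d_B(n)$ and $1600^L\lesssim n^{1/(2\alpha)}$. Hence $\Delta\lesssim\kappa^2n^{3/(2\alpha)-2}$, which is also within (13).

(c) By (5), we can apply (14) with $\alpha=2$ and $\rho=4c_{\mathbb P}$. This gives $\mathcal E(s)^2\lesssim c_{\mathbb P}s$. Now use Proposition 3 without $\Delta$. ∎

### E. Analyzing the Optimality of OPLE

A lower bound needs a kernel that can tell points apart.

**Definition 2.** A kernel is *$D$-separating* if it has $D\times D$ Gram matrices arbitrarily close to the identity.

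The linear kernel on the unit sphere of $\mathbb R^D$ is $D$-separating. The Gaussian, Laplace and Matérn kernels on a Euclidean space are $D$-separating for every $D$.

We first construct two priors, using the duality and change of measure of [9].

**Proposition 5.** *Let $K\ge1$ be an integer and $R=102K^2$. Let $f(v)$ be either $\log(1+v)$ or $v\log v$, with $f(0)=0$. There are finitely supported random variables $\xi,\xi'\in[0,R]$ with mean one, equal moments up to order $K$, and $|\mathbb Ef(\xi)-\mathbb Ef(\xi')|\ge2/25$.*

*Proof.* Suppose that a polynomial $p$ of degree at most $K$ is within $1/25$ of $f(v)/v$ on $[1,R]$. In the first case, set $\tilde p=p$ and $\tilde f(v)=\log(1+v)/v$. In the second, set $\tilde p(v)=p(v+1)-p(v)$ and $\tilde f(v)=\log(1+1/v)$.

On $[1,R-1]$ we then have $|\tilde p-\tilde f|\le2/25$ and $|\tilde p|\le1$. Markov's inequality for polynomials [14] gives $|\tilde p'|\le2K^2/(R-2)\le1/50$. Thus $\tilde f(1)-\tilde f(3)\le0.2$. In both cases this difference exceeds $0.23$, a contradiction.

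The best approximation error is therefore at least $1/25$. By the duality for best polynomial approximation [9], [14], there are two finitely supported probability measures on $[1,R]$, with equal moments up to order $K$, whose integrals of $f(v)/v$ differ by twice that error. Multiply each measure by $1/v$ and place the missing mass at $0$. The resulting laws have the stated properties. ∎

**Proposition 6.** *(a) Let the kernel be $D$-separating, let $D,n,m$ be as in Proposition 4(a), and suppose that $\kappa n\ge\min\{m,D\log D\}$. Then the minimax risk of $\mathcal F(D,\kappa)$ has the order (12).*

*(b) Let the kernel be $D$-separating for every $D$. Let $m=n\ge n_0(\alpha)$ and $\kappa\le(n\log n)^{(\alpha-1)/\alpha}$. Then the minimax risk of $\mathcal G(\alpha,\kappa)$ has the order (13), with constants depending on $\alpha$ and $C_0$.*

*Proof.* Only the lower bounds remain to be proved.

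*Step 1: reduction to an alphabet.* Each bound below uses finitely many pairs on a finite alphabet, with $\mathbb P\le\kappa\mathbb Q$ and $\mathbb Q$ positive everywhere. Place the letters at points with Gram matrix $\boldsymbol K$. In suitable coordinates,
$$A=\boldsymbol K^{1/2}\operatorname{diag}(\mathbb P)\boldsymbol K^{1/2},\qquad B=\boldsymbol K^{1/2}\operatorname{diag}(\mathbb Q)\boldsymbol K^{1/2}.$$
So (1) holds, and the KKL divergence of each pair tends to its KL divergence as $\boldsymbol K\to I$. It suffices to prove the bounds for the KL divergence. Once $\|\boldsymbol K\|\le2$, the eigenvalue $b_j$ is at most twice the $j$th largest mass of $\mathbb Q$.

*Step 2: the parametric terms.* We use Le Cam's two-point bound [15]. If two laws of the data are within KL divergence $1/4$, the risk is at least a constant times the squared difference of their targets. Take the alphabet $\{0,1\}$. In both (a) and (b) we have $m\ge\kappa$.

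Fix $\gamma\in(0,1/2]$ and put $\delta=\frac12\sqrt{\kappa/m}$. Let $\mathbb P(1)=\gamma$, and let $q=\mathbb Q(1)$ be $\gamma/\kappa$ or $(1+\delta)\gamma/\kappa$. The $\chi^2$ divergence of the second choice from the first is at most $1/(4m)$. Between the two choices, the derivative of the target in $q$ is
$$-\gamma/q+(1-\gamma)/(1-q)\le-\kappa/6 .$$
The risk is thus $\gtrsim\gamma^2\kappa/m$. We take $\gamma=1/2$ in (a). In (b) we take $\gamma=2^{-\alpha-1}$, which ensures $b_2\le2^{-\alpha}$.

Next let $\mathbb Q(1)=1/\kappa$, and let $\mathbb P(1)$ be $3/4$ or $3/4+1/(8\sqrt n)$. The $\chi^2$ divergence is $1/(12n)$, and the derivative of the target is at least $\log(3(\kappa-1))\ge\log\kappa$. This gives the term $(\log^2\kappa)/n$ in (a).

*Step 3: two families on many letters.* Take the alphabet $\{0,\dots,J\}$, with $J$ larger than an absolute constant, and put $K=\lceil2\log J\rceil$. Let $\xi_1,\dots,\xi_J$ be independent copies of $\xi$ under one hypothesis and of $\xi'$ under the other. Write $\bar\xi$ and $\bar f$ for the averages of $\xi_i$ and $f(\xi_i)$. Let $c_0$ be a small absolute constant. In each family we require $\sigma\le1/8$.

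*Family I.* Let $f(v)=\log(1+v)$ and $\sigma=c_0\kappa J/(m\log J)$. Set $\mathbb P(0)=1-\sigma$ and $\mathbb P(i)=\sigma/J$ for $i\ge1$. Let $\mathbb Q$ be proportional to the weights $1-4\sigma/\kappa$ at $0$ and $2\sigma(1+\xi_i)/(\kappa J)$ at $i$. Their sum is $Z=1+2\sigma(\bar\xi-1)/\kappa$, and
$$\mathsf{KL}(\mathbb P\,\|\,\mathbb Q)=\text{const}-\sigma\bar f+\log Z .$$

*Family II.* Assume $\kappa n\ge J\log J$. Let $f(v)=v\log v$, $\sigma=c_0J/(n\log J)$ and $\sigma'=\sigma\max\{1,2R/\kappa\}$. For small $c_0$ we have $\sigma'\le1/2$. Set $\mathbb Q(0)=1-\sigma'$ and $\mathbb Q(i)=\sigma'/J$. Let $\mathbb P$ be proportional to the weights $1-\sigma$ at $0$ and $\sigma\xi_i/J$ at $i$. Their sum is $Z=1+\sigma(\bar\xi-1)$, and
$$\mathsf{KL}(\mathbb P\,\|\,\mathbb Q)=\frac1Z\Big[\sigma\bar f+\sigma\bar\xi\log\frac{\sigma}{\sigma'}+(1-\sigma)\log\frac{1-\sigma}{1-\sigma'}\Big]-\log Z .$$

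Below, $o(1)$ refers to $J\to\infty$, uniformly in the other parameters. Since $R\lesssim\log^2J$, Chebyshev's inequality shows that $\bar\xi$ and $\bar f$ are within $J^{-1/3}$ of their means with probability $1-o(1)$. Call the corresponding pairs *typical*.

A typical pair has $Z=1+O(\sigma J^{-1/3})$ and satisfies $\mathbb P\le\kappa\mathbb Q$. In Family I it also has $\mathbb Q(\{1,\dots,J\})\le5\sigma/\kappa$. In Family II we have $1\le\sigma'/\sigma\le R$, so the bracket above is $O(\sigma R)$. In either family, the typical targets under the two hypotheses therefore lie within $o(\sigma)$ of two numbers that are at least $2\sigma/25$ apart.

*Step 4: the hypotheses cannot be distinguished.* In each family only one of the two distributions depends on the hypothesis. Let $N$ be its sample size. Consider independent Poisson counts whose means are $4N$ times its unnormalized weights.

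The count at $i\ge1$ is a $\mathrm{Poisson}(\nu\xi_i)$ variable with $\nu\le8c_0/\log J$, plus, in Family I, an independent $\mathrm{Poisson}(\nu)$ variable. Expand the Poisson probabilities as power series in $\xi_i$. The terms of degree at most $K$ have equal expectations under the two hypotheses. For small $c_0$, the total variation distance for one count is thus at most
$$\sum_{j>K}\frac{(2\nu R)^j}{j!}\le\sum_{j>K}\Big(\frac{2e\nu R}{K}\Big)^j\le e^{-K}\le J^{-2}.$$
The count at $0$ has a fixed law, so the distance for the whole vector is at most $1/J$.

The condition $\sigma\le1/8$ forces $N\to\infty$ with $J$. For a typical pair, the total count is then at least $N$ with probability $1-o(1)$. After a random ordering, the first $N$ points are an i.i.d. sample from the normalized weights. The other sample has a known law and can be simulated.

Suppose an estimator had error below $\sigma/30$ with probability at least $0.9$ on every typical pair. Thresholding it would give a test whose two error probabilities sum to at most $0.2+o(1)$. This contradicts the bound $1/J$. Hence each family forces a risk $\gtrsim\sigma^2$.

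*Step 5: conclusion.* In (a), if $D$ is bounded by an absolute constant, the terms from Step 2 already dominate (12). Otherwise take $J=D-1$. The assumptions on $n$ and $m$ give $\sigma\le1/8$ in both families. Family I gives the second term of (12). If $\kappa n\ge m$, that term dominates the first. If $\kappa n\ge D\log D$, Family II gives the first term.

In (b), use Family I with $J=\lfloor c_1(n\log n)^{1/\alpha}\rfloor$ for a small $c_1=c_1(\alpha)$. For large $n$ we have $\log J\ge(\log n)/(2\alpha)$. Then $\sigma\asymp\kappa(n\log n)^{-(\alpha-1)/\alpha}$ and $\sigma\le2\alpha c_0c_1\le1/8$. For a typical pair and $2\le j\le J+1$,
$$j^\alpha b_j\le\frac{10\,\sigma j^\alpha}{\kappa(j-1)}\le\frac{20\,\sigma(2J)^{\alpha-1}}{\kappa}\le20\cdot2^\alpha\alpha\,c_0c_1^\alpha\le1 .$$
So the typical pairs belong to $\mathcal G(\alpha,\kappa)$. This gives the first term of (13), and Step 2 gives the second. ∎

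### F. Computation and Complexity

OPLE uses only kernel evaluations. For $x=\varphi(X)$, define $z_j=\langle y_j,W_{j-1}(\eta)x\rangle$, with $W_0=I$. Since $W_t(\eta)x=x-\eta\sum_{j\le t}z_jy_j$, we have
$$z_j=k(X,Y_j)-\eta\sum_{l<j}k(Y_j,Y_l)z_l,\qquad\langle x,W_t(\eta)x\rangle=1-\eta\sum_{j\le t}z_j\,k(X,Y_j).$$
For one test point, one shift and one value of $\eta$, this costs $O(N^2)$ operations. The integrand in (7) has degree less than $N$, so Gauss-Legendre quadrature with $N$ nodes is exact. The total is $O(n(n+m)^4)$ arithmetic operations, regardless of the dimension of the RKHS. We have not optimized this cost.

## III. Comparisons and an Application

### A. Comparisons

Table I compares proved bounds on the error for $m=n$. The entry from [2] bounds the mean absolute error, and the others bound the root mean squared error.

**Table I. Error bounds with $n$ samples from each distribution**

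| Setting | Earlier guarantee | OPLE |
|---|---|---|
| Condition (4), fixed distributions | $n^{-1/4}\sqrt{\log n}$ [2] | $\sqrt{\kappa(1+c_{\mathbb P})/n}$ |
| Dimension $D$ | Optimal rate for orthonormal features, if $\kappa\gtrsim\log^2D$ and $\log D\gtrsim\log n$ [5], [6] | $\frac{\kappa D}{n\log D}+\sqrt{\kappa/n}$, optimal |
| $b_j\le C_0j^{-\alpha}$ | Not covered by (4) in general | $\kappa(n\log n)^{-(\alpha-1)/\alpha}+\sqrt{\kappa/n}$, optimal |

In dimension $D$, a small error $\epsilon$ therefore needs, and is attained with,
$$n\asymp\frac{\kappa D}{\epsilon\log D}+\frac{\kappa}{\epsilon^2}$$
samples from each distribution. For fixed $\kappa$ and $\epsilon$ this is sublinear in $D$. Under polynomial decay with fixed $\kappa$, the rate $n^{-1/2}$ is attainable exactly when $\alpha\ge2$.

### B. Explaining OPLE's Performance

- The mean of $\Lambda$ is an exact function of $B$. Its bias is thus a scalar approximation error, comparable to that of a ridge of size $1/(NL)$.
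- Cyclic averaging makes the linear part of the fluctuation depend only on $\ell$. The large weights affect only the terms that carry the factor $\theta$.

### C. Application to Measuring Dependence

For a product kernel, the kernel mutual information of [1] is the KKL divergence between a joint law and the product of its marginals. Given $n$ paired observations, use half as samples from the joint law. Group the rest in twos, and take one coordinate from each member of a group. This yields about $n/4$ independent samples from the product law, so Proposition 4 applies.

If one variable is a label whose values each have probability at least $1/\kappa$, the density ratio is at most $\kappa$ and (1) holds automatically. An example is the dependence between a learned representation and a protected group label. We claim only the upper bounds for this problem.

## IV. Conclusion

We constructed an estimator of the unregularized KKL divergence and determined the minimax rate in finite dimension and under polynomial eigenvalue decay, including the logarithmic factors and the dependence on $\kappa$. For unequal sample sizes in finite dimension, one window is left open. When $\kappa n<\min\{m,D\log D\}$, the upper bound (12) holds, but we have not shown that its first term is necessary.
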